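# How Many Queries Expose a Diluted Gateway? The Tell-Rate Budget from One Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM gateway that diverts a fraction $\epsilon$ of its requests to a substitute model serves the mixture $(1-\epsilon)P+\epsilon R$. The main theorem of Zhang, Zhang, and Qin (2026) prices an audit of such a gateway at order $\epsilon^{-1}$ queries when a separating tail exists, and at order $\epsilon^{-2}$ in the light-tail regime. We give a short proof of the whole theorem. Its analytic content is one expansion of a characteristic function, which yields the budget of a test that averages a score. The Neyman–Pearson test is such a test, so the same expansion proves both the upper bound and the floor over all tests. No Lindeberg condition, contiguity argument, or Hellinger estimate is used. The proof also drops a moment hypothesis of the original and makes the constants in the two light-tail bounds agree.

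## 1 Introduction

A client who buys model access through a gateway cannot see which backend answers. The IRIS audit of Zhang, Zhang, and Qin (2026), hereafter ZZQ, fixes in advance how many queries to spend on detecting diverted traffic. Their Theorem 1 supplies that number.

Most of the theorem is a statement about repeated coin tosses. The work lies in its last clause, the light-tail budget
$$\frac{(z_{1-\alpha}+z_{1-\delta})^2}{\epsilon^2\,\chi^2(R\|P)}$$
and the accompanying floor over all tests. ZZQ obtain the budget from a triangular-array central limit theorem, and the floor from a separate chain of divergence inequalities.

Two observations merge these arguments. First, a characteristic function is linear in the underlying law. Under the mixture it splits into a $P$-term, which gives the variance, and an $R$-term, which gives the mean shift. Second, the log-likelihood ratio is a sum of scores $\epsilon^{-1}\ln(1+\epsilon T)$, where $T=R/P-1$. These scores converge to $T$ and are bounded by $2|T|$, so dominated convergence treats the optimal test exactly as it treats a fixed score.

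**Contributions.**

- **One argument for both bounds.** Prop. 1 gives the budgets of the best linear-score test, of IRIS's mean-score test, and of the best test overall. Its only outside input beyond basic analysis is Lévy's continuity theorem.
- **The full theorem under a weaker hypothesis.** We need only $\chi^2(R\|P)<\infty$, and we show that this condition is necessary for the $\epsilon^{-2}$ law.
- **Matching floors.** The all-test lower bound has the right order in the separating regime and the right constant in the light-tail regime.

## 2 Related Work

**The original proof.** The theorem, the any-tell test, and the use of the score $T$ come from ZZQ. Our treatment of parts (a) and (b) is essentially theirs. Their light-tail argument assumes $\mathbb E_R T^2<\infty$ to verify Lindeberg's condition, and their floor has numerator $(1-\alpha-\delta)^2$.

**Local power under contamination.** The light-tail formula is classical in substance, and we claim only the shorter route to it. The standard derivation uses local asymptotic normality (LAN) and Le Cam's third lemma (van der Vaart 1998, Chs. 6, 7, 15). Shihab, Akter, and Sharma (2026) apply that machinery to the same mixture in benchmark auditing. Rieder (1978) studies sums of scores under shrinking contamination, and Ditzhaus and Janssen (2017) determine likelihood-ratio limits for far more general mixtures. Our expansion is the usual Fourier proof of the central limit theorem (Billingsley 1995, §27) with one extra term. Converting limiting power into a sample size is Pitman's argument (Noether 1955); Inglot (2026) writes it out and applies it to contamination paths.

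**Budgets up to constants.** Hellinger-type divergences determine the sample complexity of simple hypothesis testing within constant factors (Bar-Yossef 2002; Pensia, Jog, and Loh 2024), with a shorter proof by Kazemi, Pensia, and Jog (2025). These results give the order $\epsilon^{-2}$ but not the leading constant. Lemma 1 below is a folklore bound, and Prop. 2(a) is the standard second-moment bound (Tsybakov 2009, Ch. 2).

## 3 Problem Formulation

Let $P$ and $R$ be the laws of the reference and substitute responses on a countable set of strings. At routing fraction $\epsilon$ the gateway serves
$$Q_\epsilon=(1-\epsilon)P+\epsilon R .$$

**Observation model.** The auditor sees i.i.d. responses $y_1,\dots,y_m$. A *test* is a function $\varphi(y_1,\dots,y_m)\in[0,1]$, the probability of flagging. We use two kinds of test.

- Given a score $s$ and a threshold $\tau$, a response with $s(y)>\tau$ is a *tell*. The *any-tell test* flags when at least one tell appears. The tell rates are $\alpha_1=P(s>\tau)$ and $q=R(s>\tau)$.
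- A *mean test* with real score $g$ flags when $\sum_j g(y_j)$ is above a threshold and does not flag when it is below. It may randomize on ties.

**Audit goals.** Fix error targets $\alpha,\delta>0$ with $\alpha+\delta<1$. Let $\Phi$ be the standard normal distribution function, let $z_p=\Phi^{-1}(p)$, and put $z=z_{1-\alpha}+z_{1-\delta}>0$. A test is *adequate* at $\epsilon$ if
$$\mathbb E_{P^{\otimes m}}\varphi\le\alpha,\qquad \mathbb E_{Q_\epsilon^{\otimes m}}(1-\varphi)\le\delta .$$
Write $m_{\rm opt}(\epsilon)$ for the least $m$ at which some test is adequate. Write $m_g(\epsilon)$ for the least $m$ at which some mean test with score $g$ is adequate.

**Light tails.** Let $V=\chi^2(R\|P)=\sum_y (R(y)-P(y))^2/P(y)$, which is infinite unless $R\ll P$. The light-tail regime of ZZQ is a fixed pair with $0<V<\infty$, to which their proof adds $\mathbb E_RT^2<\infty$. We omit the added condition. When $V<\infty$, we discard the strings of $P$-probability zero and set $T=R/P-1\ge-1$.

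## 4 Audit Sample Complexity

We first bound every budget from below, then compute the budget of a mean test, and finally deduce the theorem. The proofs are in App. S1.

### 4.1 Mean Tests

**Lemma 1 (Routing floor).** *For all $P,R$ and $0<\epsilon<1$,*
$$m_{\rm opt}(\epsilon)\ge\frac{1-\epsilon}{\epsilon}\,\ln\frac{1-\alpha}{\delta}.$$

**Proposition 1 (Mean-test budget).** *Let the scores $g_\epsilon$, $0<\epsilon\le\frac12$, converge pointwise to $g$ as $\epsilon\to0$. Suppose $|g_\epsilon|\le G$, where $\mathbb E_PG^2+\mathbb E_RG<\infty$. If $\sigma^2=\operatorname{Var}_P g>0$ and $\Delta=\mathbb E_Rg-\mathbb E_Pg>0$, then*
$$\epsilon^2\,m_{g_\epsilon}(\epsilon)\longrightarrow (z\sigma/\Delta)^2 .$$

Allowing the score to depend on $\epsilon$ adds no step to the proof, and it brings the optimal test within scope.

### 4.2 Dilution

**Theorem 1 (Tell-rate budget; ZZQ).**

*(a) At every routing fraction of at least $\epsilon$, the any-tell test with $m$ queries has power at least $1-(1-\epsilon q)^m\ge1-e^{-\epsilon qm}$. If $q>0$, its power is therefore at least $1-\delta$ at*
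$$m^\star=\big\lceil \ln(1/\delta)/(\epsilon q)\big\rceil .$$

*(b) Its false-positive probability equals $1-(1-\alpha_1)^m\le m\alpha_1$. In particular, it has level $\alpha$ whenever $\alpha_1\le\alpha/m$.*

*(c) As $\epsilon\to0$, the following hold.*

*(i) Separating tail. Suppose $q\ge q_0>0$ and $\alpha_1=o(\epsilon)$, where $\tau,P,R$ may vary with $\epsilon$. For small $\epsilon$, the any-tell test with $m^\star$ queries is adequate, and both $m^\star$ and $m_{\rm opt}$ are $\Theta(\epsilon^{-1}\log(1/\delta))$.*

*(ii) Light tail. For a fixed pair with $0<V<\infty$, both $m_T$ and $m_{\rm opt}$ equal*
$$(1+o(1))\,\frac{(z_{1-\alpha}+z_{1-\delta})^2}{\epsilon^2\,\chi^2(R\|P)} .$$
*In particular, every adequate test uses $\Omega(\epsilon^{-2})$ queries.*

A fixed light-tail pair has no separating tail, since Cauchy–Schwarz gives $q\le\sqrt{(1+V)\alpha_1}$. Dropping the extra moment condition enlarges the class of pairs covered. For example, take $P(k)\propto k^{-4}$ and $R(k)\propto k^{-3}$ on the positive integers. Then $V<\infty$, but $T$ has infinite variance under $Q_\epsilon$ for every $\epsilon>0$.

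**The deployed score.** The appendix of ZZQ also treats the mean test built on IRIS's own score $s$. This is Prop. 1 with $g_\epsilon=s$, after changing the sign of $s$ if needed. The budget is $(1+o(1))(z\sigma/\Delta)^2\epsilon^{-2}$, and only a first moment is required under $R$. Since $m_s\ge m_{\rm opt}$, we also recover their comparison $\sigma^2/\Delta^2\ge1/V$.

**Two complements.** Theorem 1 does not depend on the next result. Part (a) recovers the finite-$\epsilon$ floor in the appendix of ZZQ. Part (b) shows that the light-tail hypothesis cannot be relaxed.

**Proposition 2 (Scope of the wall).**

*(a) If $0<V<\infty$, then $m_{\rm opt}(\epsilon)\ge(1-\alpha-\delta)^2/(\epsilon^2V)$ for every $\epsilon\in(0,1]$.*

*(b) For a fixed pair with $V=\infty$, we have $m_{\rm opt}(\epsilon)=o(\epsilon^{-2})$.*

## 5 Comparison with Prior Proofs

The table lists what each route needs for Theorem 1(c)(ii). All three also solve a normal power formula for $m$.

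| | ZZQ | LAN route | This proof |
|---|---|---|---|
| Upper bound | Uniform integrability, Lindeberg CLT, convergence of variances | Stochastic expansion of the log-likelihood, joint CLT, contiguity, third lemma | Eq. (1) |
| All-test floor | $\chi^2$ identity, Hellinger–$\chi^2$ bound, tensorization, total-variation bound | The same expansion, Neyman–Pearson | Eq. (1), Neyman–Pearson |
| Hypothesis | $V<\infty$, $\mathbb E_RT^2<\infty$ | $V<\infty$ | $V<\infty$ |
| Constants match | No | Yes | Yes |

Both earlier routes invoke a central limit theorem and then do further work around it. Here the computation that proves the ordinary central limit theorem, with one added term, supplies every limit law required.

## 6 Conclusion

The tell-rate budget follows from counting tells and from one dominated-convergence step. Because the most powerful audit is itself a mean test, the light-tail wall needs no lower-bound technique of its own.

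## Supplementary Material

## S1 Proofs

We use two textbook results.

- **Lévy's continuity theorem** (Billingsley 1995, Thm. 26.3). If the characteristic functions of a sequence of laws on $\mathbb R$ converge pointwise to that of a law $\mu$, then the laws converge weakly to $\mu$.
- **The Neyman–Pearson lemma** (Lehmann and Romano 2005, Thm. 3.2.1). For a simple null and a simple alternative, some test that thresholds the likelihood ratio, randomizing on ties, is most powerful among all tests of level $\alpha$.

### S1.1 Proof of Lemma 1 (routing floor)

Pointwise, $Q_\epsilon^{\otimes m}\ge(1-\epsilon)^mP^{\otimes m}$. An adequate test therefore satisfies
$$\delta\ge\mathbb E_{Q_\epsilon^{\otimes m}}(1-\varphi)\ge(1-\epsilon)^m(1-\alpha).$$
Take logarithms and use $-\ln(1-\epsilon)\le\epsilon/(1-\epsilon)$. $\square$

### S1.2 Proof of Prop. 1 (mean tests)

**Setup.** Subtracting a constant from a score does not change its mean tests, and $\mathbb E_Pg_\epsilon\to\mathbb E_Pg$ by dominated convergence. After replacing $G$ by $G+\mathbb E_PG$, we may thus assume $\mathbb E_Pg_\epsilon=\mathbb E_Pg=0$. Then $\mathbb E_Pg^2=\sigma^2$ and $\mathbb E_Rg=\Delta$. Put
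$$W=m^{-1/2}\sum_{j\le m}g_\epsilon(y_j),\qquad M=m_{g_\epsilon}(\epsilon),\qquad h_*=z\sigma/\Delta .$$
We show that $\epsilon\sqrt M\to h_*$.

**Step 1 (limit law).** Let $\epsilon\to0$ and $m\to\infty$ along a sequence. Draw the responses from $Q_\eta$, where $\eta\sqrt m\to h\in[0,\infty)$. Fix $t\in\mathbb R$ and write $x=tg_\epsilon/\sqrt m$. Since $\mathbb E_Px=0$,
$$m\big(\mathbb E_{Q_\eta}e^{ix}-1\big)=(1-\eta)\,\mathbb E_P\big[m(e^{ix}-1-ix)\big]+\eta\sqrt m\;\mathbb E_R\big[\sqrt m\,(e^{ix}-1)\big].\tag{1}$$
The two integrands tend pointwise to $-t^2g^2/2$ and $itg$. Their moduli are at most $t^2G^2/2$ and $|t|G$, because $|e^{ix}-1-ix|\le x^2/2$ and $|e^{ix}-1|\le|x|$. By dominated convergence, (1) tends to $w=-t^2\sigma^2/2+ith\Delta$. Hence
$$\mathbb E\,e^{itW}=\Big(1+\frac{w+o(1)}m\Big)^m\longrightarrow e^{w},$$
and $W$ converges in law to $N(h\Delta,\sigma^2)$ by Lévy's theorem.

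**Step 2 (budget).** Suppose $\epsilon\sqrt m\to h$. Let $b$ be the midpoint of $\sigma z_{1-\alpha}$ and $h\Delta-\sigma z_{1-\delta}$. The second of these numbers minus the first is $\Delta(h-h_*)$. Step 1, with $\eta=0$ and with $\eta=\epsilon$, gives
$$P^{\otimes m}(W>b)\to1-\Phi\Big(\frac b\sigma\Big),\qquad Q_\epsilon^{\otimes m}(W\le b)\to\Phi\Big(\frac{b-h\Delta}\sigma\Big).$$

- If $h>h_*$, the limits are strictly below $\alpha$ and $\delta$. The test $\mathbf 1\{W>b\}$ is then eventually adequate.
- If $h<h_*$, the limits are strictly above $\alpha$ and $\delta$. Eventually no mean test with score $g_\epsilon$ is adequate: a threshold on $W$ of at most $b$ violates $\alpha$, and a threshold above $b$ violates $\delta$.

The first case, with $m=\lceil h^2/\epsilon^2\rceil$ and any $h>h_*$, gives $\limsup\epsilon\sqrt M\le h_*$. Lemma 1 gives $M\to\infty$. So the second case, with $m=M$, rules out any subsequential limit of $\epsilon\sqrt M$ below $h_*$. $\square$

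### S1.3 Proof of Thm. 1 (dilution)

**(a), (b) Counting tells.** At routing fraction $\epsilon'$, each response is independently a tell with probability $p=(1-\epsilon')\alpha_1+\epsilon'q$. The test flags with probability $1-(1-p)^m$. For $\epsilon'\ge\epsilon$ we have $p\ge\epsilon q$, and $1-\epsilon q\le e^{-\epsilon q}$ gives (a). For $\epsilon'=0$ we have $p=\alpha_1$, and the union bound gives (b).

**(c)(i) Separating tail.** Since $m^\star=O(1/\epsilon)$, we have $m^\star\alpha_1\to0$. By (a) and (b), the any-tell test is adequate for small $\epsilon$. With Lemma 1,
$$\frac{1-\epsilon}{\epsilon}\ln\frac{1-\alpha}{\delta}\le m_{\rm opt}\le m^\star\le1+\frac{\ln(1/\delta)}{\epsilon q_0}.$$
This proves the claim. For $\delta\le(1-\alpha)^2$, the logarithm on the left is at least $\frac12\ln(1/\delta)$, so the implied constants depend only on $q_0$.

**(c)(ii) Light tail.** From $R=(1+T)P$ we get
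$$\mathbb E_PT=0,\qquad \mathbb E_PT^2=\mathbb E_RT=V,\qquad \mathbb E_R|T|\le\sqrt V+V .$$
The score $T$ thus has $\sigma^2=\Delta=V$, and Prop. 1 gives $\epsilon^2m_T\to z^2/V$.

For $\epsilon\le\frac12$, define
$$\ell_\epsilon=\frac{\ln(1+\epsilon T)}{\epsilon}=\int_0^1\frac{T}{1+v\epsilon T}\,dv .$$
The likelihood ratio of $Q_\epsilon^{\otimes m}$ to $P^{\otimes m}$ is $\exp\big(\epsilon\sum_j\ell_\epsilon(y_j)\big)$. By the Neyman–Pearson lemma, $m_{\rm opt}(\epsilon)=m_{\ell_\epsilon}(\epsilon)$. Since $T\ge-1$, the integral shows that $|\ell_\epsilon|\le2|T|$ and $\ell_\epsilon\to T$. Prop. 1 with $G=2|T|$ now gives $\epsilon^2m_{\rm opt}\to z^2/V$. $\square$

### S1.4 Proof of Prop. 2 (scope of the wall)

**(a) Finite $\epsilon$.** Put $\gamma=1-\alpha-\delta$. Under $P^{\otimes m}$, the likelihood ratio $\Lambda=\prod_j(1+\epsilon T(y_j))$ has mean $1$ and second moment $(1+\epsilon^2V)^m\le e^{m\epsilon^2V}$. For an adequate test, Cauchy–Schwarz gives
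$$\gamma\le\mathbb E_{P^{\otimes m}}\big[(\varphi-\tfrac12)(\Lambda-1)\big]\le\tfrac12\sqrt{e^{m\epsilon^2V}-1}.$$
Hence $m\epsilon^2V\ge\ln(1+4\gamma^2)\ge\gamma^2\ln5\ge\gamma^2$, where the middle step is concavity.

**(b) Infinite $V$.** If some string has $P(y)=0<R(y)$, take it as the only tell. Theorem 1(a) and (b) then give $m_{\rm opt}=O(1/\epsilon)$.

Otherwise, use the bounded score $g=\min(R/P,K)$. By monotone convergence, $A=\mathbb E_Pg^2\to\infty$ as $K\to\infty$. We have $\mathbb E_Rg\ge A$ and $\mathbb E_Pg\le1$, so $\Delta\ge A-1$, while $\sigma^2\le A$. For large $K$ we have $\Delta>0$, which forces $\sigma>0$ because $R\ll P$. Prop. 1 gives
$$\limsup_{\epsilon\to0}\epsilon^2m_{\rm opt}\le\frac{z^2A}{(A-1)^2},$$
and the right side tends to $0$ as $K\to\infty$. $\square$
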